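# Tight Bounds for Distributed Group Fair k-Center on Small Summaries: The Price of Violation Below One

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wu, Feng, Huang, Xu and Wang (AAMAS 2024) gave a 2-round distributed $(3+\epsilon)$-approximation with additive violation 1 for Group Fair k-Center in doubling metrics. Its coordinator solves a small weighted instance, in which the number $n$ of points appears only through the binary weights. We determine how far the violation can be lowered by a coordinator that reports the cluster sizes and runs in time polynomial in the size of such a summary.

For every fixed $k$ and violation $\lambda\in[0,1]$, with the number of groups part of the input, the best possible ratio is $\Theta(1+(1-\lambda)k)$, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. The hidden constants are absolute. The lower bound holds on the line, with upper proportion bounds only, and with computationally unbounded machines. The matching algorithm is randomized and allows arbitrary proportion bounds. Thus a constant ratio permits violation $1-\Theta(1/k)$ in this setting, and no less.

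## KEYWORDS

Fair Clustering; Distributed Algorithms; Hardness of Approximation

## 1 INTRODUCTION

The k-Center problem asks for $k$ clusters whose largest radius is as small as possible. In the Group Fair k-Center (GFkC) problem, each of the $n$ points has one of $m$ colors, and color $h$ must make up between a $\beta_h$ and an $\alpha_h$ fraction of every cluster. A solution has violation $\lambda$ if it misses these bounds by at most $\lambda$ points.

The value $\lambda=1$ has a concrete meaning. With violation 1, a cluster consisting of one person is acceptable whatever the proportions are. With violation 0.9, a member of a group capped at 1% must be in a cluster of at least ten people.

We consider the 2-round massively parallel computation (MPC) model. The points are spread over $l$ machines, each machine sends one message to a coordinator, and the coordinator computes the solution.

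Chierichetti *et al.* [11] introduced fair clustering for two colors. Bercea *et al.* [8], Bera *et al.* [6] and Ahmadian *et al.* [2] obtained constant ratios with constant violation for many colors. In the MPC model, Bera *et al.* [7] gave ratio 9 with violation 7. Wu *et al.* [18] improved this to ratio $3+\epsilon$ with violation 1, measured as in [8]. They use a summary of $O(kml(4/\epsilon)^D)$ weighted points, where $D$ is the doubling dimension. Parameterized schemes with violation 1 are also known in the plane (see [15]).

Earlier lower bounds concern other regimes. Exactly fair assignment to given centers is NP-hard within factors below 3 [8], and minimizing the violation under a strict cost budget is hard [14]. For exact pairwise fairness, a natural relaxation has integrality gap $\Omega(k)$ [4]. Fair k-Means is hard within factors below 3 on the line [10]. To our knowledge, no published result excludes a constant ratio for GFkC with disjoint groups and violation 0.99, even for weighted instances.

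There is an obstacle to proving such a result. With violation 0.99, a cluster may round almost every quota up, so a generic choice of cluster sizes creates spare room for almost every color. A hard instance must defeat all such choices at once. Algorithms face the opposite obstacle. Flow rounding can make errors arbitrarily close to 1, and the coordinator has no time to try all cluster sizes.

**Our Contributions:** Call a 2-round algorithm *summary-efficient* if its coordinator reports the centers and cluster sizes in time polynomial in $m$, $l$, $\log n$ and the bit length of a point or proportion bound. Here $k$, $D$ and the accuracy parameters are fixed. Reading the messages counts toward this time. The machines are unrestricted, and all parties may use private coins, with success probability $2/3$. The algorithm of [18] has this form, since its coordinator only has to solve linear programs and a flow problem on the summary.

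- We prove that violation $\lambda<1$ forces ratio $\Omega((1-\lambda)k)$ for summary-efficient algorithms, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. In particular, ratio $3+\epsilon$ with $\epsilon\le 1/2$ is incompatible with violation below $1-32/k$.
- We give a summary-efficient algorithm that matches this bound up to an absolute constant, for all $k$ and $\lambda$.

**Table 1: Results for the GFkC problem in the 2-round MPC model.**

| Approximation | Violation | Conditions | Reference |
|---|---|---|---|
| 9 | 7 | any metric | [7] |
| $3+\epsilon$ | 1, as in [8] | doubling metric | [18] |
| none below $(1-\lambda)k/8-1/2$ | $\lambda<1$ | summary-efficient, $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ | Theorem 1.2 |
| $O(1+(1-\lambda)k)$ | $\lambda\le1$ | doubling metric, fixed $k$, randomized | Theorem 1.3 |

Table 1 compares the bounds. The precise statements follow, with $\lambda$ rational throughout.

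**Theorem 1.1.** *Fix $\lambda\in[0,1)$ and integers $K\ge k\ge3$. Consider feasible GFkC instances with binary weights, locations $1,\dots,k$ on the line, $\beta=0$, and any number of colors. It is NP-hard to distinguish the following cases.*

1. *Some solution with $k$ centers and no violation has cost at most 1.*
2. *Every solution with at most $K$ centers and violation $\lambda$ has a cluster of at least $(1-\lambda)n/4$ points, and has cost at least $(1-\lambda)k/8-1/2$.*

**Theorem 1.2.** *Fix $\lambda,k,K$ as above and $1\le\rho<(1-\lambda)k/8-1/2$. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no summary-efficient algorithm has ratio $\rho$ and violation $\lambda$, even on the line and with $K$ centers. Under the non-uniform Exponential Time Hypothesis (ETH), the same holds with coordinator time $\mathrm{poly}(m,l)\cdot2^{(\log n)^{1-\gamma}}$, for every fixed $\gamma\in(0,1)$.*

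**Theorem 1.3.** *For every fixed $k$ and $\lambda\in[0,1]$, there is a randomized summary-efficient algorithm for GFkC with violation $\lambda$ and ratio $O(1+(1-\lambda)k)$, where the constant is absolute. It allows arbitrary $\alpha,\beta$ and communicates $O(kml\cdot4^D)$ weighted points.*

In the hard instances, $n$ is much larger than any polynomial in the summary size. The lower bounds therefore do not apply to coordinators with time polynomial in $n$. For fixed $k$ some such restriction is necessary, because trying all $n^{O(k)}$ size vectors removes the violation. Many colors are also necessary, because integer programming removes the violation when $k$ and $m$ are both fixed (compare [5]).

Encoding a vector in one large number follows hardness proofs for Diophantine approximation [12, 16], and our linearization of Label Cover follows [3]. The new steps are a soundness argument against $K$ freely chosen real numbers and a rounding whose errors stay away from 1.

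## 2 PRELIMINARIES

Write $[p]=\{1,\dots,p\}$ and $\delta=1-\lambda$. For a nonnegative vector $x$, let $|x|$ be the sum of its entries. Let $\mathbb T=\mathbb R/\mathbb Z$. For $z\in\mathbb T^K$, let $\|z\|$ be the largest distance of a coordinate of $z$ from the integers.

**Definition 2.1 (the GFkC problem).** We are given a multiset $C$ of $n$ colored points with metric $d$, an integer $k$, and rational vectors $\alpha,\beta\in[0,1]^m$. A solution chooses at most $k$ centers in $C$ and assigns every point to one of them. Its cost is the largest assignment distance. It has violation $\lambda$ if, for every cluster $O$ and color $h$, the set $O^h$ of its points of color $h$ satisfies
$$\beta_h|O|-\lambda\le|O^h|\le\alpha_h|O|+\lambda. \tag{1}$$
Ratios are measured against the least cost OPT of a solution with violation 0, which we assume exists.

A *weighted instance* lists the multiplicity of each colored location in binary. As in [18], copies of a location may go to different centers.

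The measure in [8] instead compares a cluster's size and color counts with those of a fair fractional cluster. If they differ by at most $\lambda\le1$, then
$$|O^h|\le\alpha_h(|O|+1)+\lambda. \tag{2}$$
Our lower bounds use only (2), so they hold for both measures. Theorem 1.3 guarantees (1).

**Definition 2.2 (Label Cover).** An instance is a bipartite graph with sides $U,W$, an alphabet $\Sigma$, and a partial map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling satisfies $e=(u,w)$ if $\pi_e$ maps the label of $u$ to the label of $w$.

**Theorem 2.3 ([17]).** *For every constant $\theta>0$, a polynomial-time reduction maps 3CNF formulas of size $N$ to Label Cover instances of size $N^{1+o(1)}$ with constant alphabet size. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most a $\theta$ fraction.*

We also use two classical facts.

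- **Dirichlet's theorem.** For any $j$ reals and $\varepsilon>0$, there is a positive integer $q\le\lceil1/\varepsilon\rceil^j$ whose product with each of them is within $\varepsilon$ of an integer.
- **Flow integrality.** A flow with integer supplies and demands is a convex combination of integral flows that round each arc value up or down.

## 3 OBTAINING HARD TEST VECTORS

This section builds the arithmetic problem behind the lower bound.

**Theorem 3.1.** *Fix $k\ge3$, $K\ge1$ and $\eta>0$. There are a constant integer $R\geq 1$ and a polynomial-time reduction that maps a 3CNF formula of size $N$ to a set $T\subseteq\{c\in\mathbb Z^p:\|c\|_1\le R\}$, where $p=N^{1+o(1)}$ depends only on $N$, with these properties.*

1. *If the formula is satisfiable, some $x\in\{0,1\}^p$ has $\langle c,x\rangle\bmod k\in\{1,2\}$ for all $c\in T$.*
2. *Otherwise, for every map $z:[p]\to\mathbb T^K$, some $c\in T$ has $\|\sum_vc_vz(v)\|\le\eta$.*

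We extend maps on $[p]$ linearly to $\mathbb Z^p$, writing $z(c)=\sum_vc_vz(v)$. The first step replaces the torus by a finite group. It is essential that the bound on the group's size does not depend on $s$ below, because $s$ will depend on the Label Cover alphabet.

**Lemma 3.2.** *For all positive integers $k,K,s$ and every $\eta>0$, there is an integer $R$ such that the following holds for all $p$ and $z:[p]\to\mathbb T^K$. There are an abelian group $G$, with $|G|\le k^K$ and $kG=0$, and a map $g:[p]\to G$, such that every $c\in\mathbb Z^p$ with $\|c\|_1\le s$ and $g(c)=0$ is congruent modulo $k$ to some $c'$ with $\|c'\|_1\le R$ and $\|z(c')\|\le\eta$.*

*Proof.* Cut $\mathbb T^K$ into $b=\lceil2s/\eta\rceil^K$ equal cubes. For each cube meeting the image of $z$, choose one index mapped into it. Let $V_0$ be the set of chosen indices, and let $r(v)\in V_0$ represent the cube of $z(v)$. Then $\|z(v)-z(r(v))\|\le\eta/(2s)$.

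Put $\varepsilon=\eta/(2(s+kb))$. Dirichlet's theorem gives a positive integer $P\le\lceil1/\varepsilon\rceil^{Kb}$ with $\|Pz(r)\|\le\varepsilon$ for all $r\in V_0$. Hence there are points $\tilde z(r)$ with $P\tilde z(r)=0$ and $\|z(r)-\tilde z(r)\|\le\varepsilon/P$.

The group $\Gamma$ generated by these points embeds in $(\mathbb Z/P)^K$, so it can be generated by $K$ elements. Thus $G=\Gamma/k\Gamma$ has at most $k^K$ elements. Define $g(v)=\tilde z(r(v))+k\Gamma$.

Suppose that $\|c\|_1\le s$ and $g(c)=0$. Then
$$\sum_vc_v\tilde z(r(v))=k\sum_{r\in V_0}\mu_r\tilde z(r)$$
for some integers $0\le\mu_r<P$. Extend $\mu$ by zeros and put $c'=c-k\mu$. We have $\|c'\|_1\le R:=s+kb\lceil1/\varepsilon\rceil^{Kb}$. By the displayed identity,
$$\|z(c')\|\le s\Big(\frac{\eta}{2s}+\varepsilon\Big)+kbP\cdot\frac{\varepsilon}{P}=\eta.\qquad\square$$

*Proof of Theorem 3.1.* Put $M=k^K$ and apply Theorem 2.3 with $\theta<1/(kM^2)$. Create a coordinate for every vertex–label pair $(v,a)$, with unit vector $\mathbf e_{v,a}$. Add unused coordinates so that $p$ depends only on $N$.

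A *seed* is a vector $\sum_ac_a\mathbf e_{u,a}$ with $u\in U$ and every $c_a\in\{1,2\}$. The *relations* of an edge $e=(u,w)$ are the vectors
$$\sum_a\mathbf e_{u,a}-\sum_b\mathbf e_{w,b}\qquad\text{and}\qquad\mathbf e_{w,b}-\sum_{a\in\pi_e^{-1}(b)}\mathbf e_{u,a}\quad(b\in\Sigma). \tag{3}$$
A *short vector* is a seed plus at most $M-1$ relations, with repetition allowed. Its $\ell_1$-norm is at most $s=2|\Sigma|M$.

Take $R$ from Lemma 3.2. Let $T$ consist of all vectors of $\ell_1$-norm at most $R$ that are congruent modulo $k$ to a short vector. Since $|\Sigma|$, $M$ and $R$ are constants, $T$ can be listed in polynomial time.

If a labeling satisfies all edges, let $x$ be its indicator vector. Its inner product is 0 with every relation, and 1 or 2 with every seed. This proves property 1.

Now let the formula be unsatisfiable, and fix $z$. Take $G,g$ from Lemma 3.2. Let $G_0$ be the subgroup generated by the images of the relations, and let $\bar g$ be $g$ modulo $G_0$. Every element of $G_0$ is a sum of at most $M-1$ of these images, because a shortest such sum has distinct partial sums. So if $\bar g$ vanishes on a seed, then $g$ vanishes on a short vector, and Lemma 3.2 gives the required member of $T$.

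Suppose instead that $\bar g$ vanishes on no seed. For $u\in U$, call a value *frequent* if it equals $\bar g(u,a)$ for at least $k$ labels $a$. Let $H_u$ be the subgroup generated by the frequent values. Put
$$L_u=\{a:\bar g(u,a)\notin H_u\},\qquad \sigma_u=\sum_a\bar g(u,a).$$
Then $|L_u|\le kM$.

We claim that $\sigma_u\notin H_u$. Otherwise $-\sigma_u=\sum_\omega\mu_\omega\omega$, where $\omega$ ranges over the frequent values and $0\le\mu_\omega<k$. Give coefficient 2 to $\mu_\omega$ labels of each value $\omega$, and coefficient 1 to all other labels. Then $\bar g$ vanishes on this seed, a contradiction.

For $w\in W$, let $L_w$ contain one label for each value of $\bar g(w,\cdot)$, so $|L_w|\le M$. Consider an edge $e=(u,w)$. The first relation in (3) gives $\sum_b\bar g(w,b)=\sigma_u\notin H_u$. Hence some $b\in L_w$ has $\bar g(w,b)\notin H_u$. By the second relation, some $a\in L_u$ has $\pi_e(a)=b$.

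Independent uniform labels from the lists therefore satisfy each edge with probability at least $1/(kM^2)>\theta$. This contradicts Theorem 2.3. □

## 4 LOWER BOUNDS

We now turn test vectors into colors. Suppose that cluster $i$ holds a small fraction $y_i$ of all points. Consider a color with $\nu+1$ points and cap $(\nu+3)/n$. If every $\nu y_i$ is nearly an integer, then each quota is only slightly above an integer, and violation $\lambda$ cannot round it up. Only $\nu$ points fit. For an unsatisfiable formula, Theorem 3.1 supplies such a color for every choice of sizes.

### 4.1 The Instance

Put $\eta=1/\lceil8K/\delta\rceil$, and apply Theorem 3.1 with accuracy $\eta/2$. Let $Q=(2/\eta)^K$ and $B=100k^2R$.

There is a *filler* color 0 with $\alpha_0=1$. There is also a color $h=(c,q)$ for every $c\in\mathbb Z^p$ with $\|c\|_1\le R$ and every $q\in[Q]$. Call $h$ *active* if $c\in T$. The number $m$ of colors is polynomial in $p$. Set $\beta=0$ and
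$$\nu_h=qB^{p+1}+\sum_{v=1}^pc_vB^v,\qquad n=\frac{2QmB^{p+1}}{\eta},\qquad\alpha_h=\frac{\nu_h+3}{n}.$$
Each $\nu_h$ is a multiple of $k$, and $B^{p+1}/2\le\nu_h\le2QB^{p+1}-3$. Consequently,
$$\sum_{h\ne0}\alpha_h\le\eta\le\frac1{8k}. \tag{4}$$

For each $h\neq0$, place $\nu_h/k-1$ points of color $h$ at each of the sites $1,\dots,k$. Also place a *switch block* of $k+1$ points at site 1. This block has color $h$ if $h$ is active, and color 0 otherwise. Thus color $h$ has $\nu_h+1$ points if it is active, and $\nu_h-k$ points otherwise.

Finally, add filler until every site has exactly $n/k$ points. This is possible by (4).

The instance is feasible, because one cluster containing all points is fair. We have $\log n=O(p)$, so its weighted description has polynomial size. Only the colors of the switch blocks depend on the formula, apart from its size.

### 4.2 Completeness and Soundness

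**Lemma 4.1.** *If the formula is satisfiable, then $\mathrm{OPT}\le1$.*

*Proof.* Take $x$ from Theorem 3.1. For $i\in[k]$, define
$$y_i=\frac1k+\sum_{v=1}^px_v\Big(\mathbf 1_{i=1}-\frac1k\Big)B^{-v}.$$
These numbers sum to 1 and satisfy $|y_i-1/k|\le2/B$. Each $ny_i$ is a positive integer. Cluster $i$ will have size $ny_i$ and a center at site $i$.

*Choosing the counts.* Since $k$ divides $B$, the number $B^{p+1}y_i$ is an integer. For $v\le p$, the number $B^vy_i$ is within $2/B$ of $-x_v/k$ modulo 1. Let $h=(c,q)$ be active, and let $j=\langle c,x\rangle\bmod k\in\{1,2\}$. Then
$$(\nu_h+3)y_i\equiv\frac{3-j}{k}+\xi_i\pmod1,\qquad|\xi_i|\le\frac{2R+6}{B}<\frac1k.$$
Each of these $k$ fractional parts lies in $(0,3/k)$, so their sum is less than 3. Therefore
$$\sum_i\lfloor(\nu_h+3)y_i\rfloor\ge\nu_h+1.$$
For an inactive color, the same sum is trivially at least $\nu_h-k$.

For every $h\neq0$ we can thus choose integers $0\le X_{ih}\le\alpha_hny_i$ that sum to the number of points of color $h$. Put $X_{i0}=ny_i-\sum_{h\ne0}X_{ih}$, which is nonnegative by (4). These counts are exactly fair.

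*Assigning the points.* Assign the points of each color to clusters $1,\dots,k$ from left to right. For a fixed color, let $S_i$ count its points at the first $i$ sites, and let $S'_i$ count its points in the first $i$ clusters.

Suppose that $|S_i-S'_i|\le\Delta$ for all $i$, and that every site has at least $\Delta$ points of this color. Then $S_{i-1}\le S'_i\le S_{i+1}$ for $1\le i<k$, so no point moves farther than 1. We check this condition for each color.

For $h\ne0$, the count $S_i$ is within $k+3$ of $(\nu_h+3)i/k$. The count $S'_i$ is within $k+3$ of $(\nu_h+3)(y_1+\dots+y_i)$. Since $B\geq100k^2$ and $\nu_h\ge B^2/2$,
$$|S_i-S'_i|\le2k+6+\frac{2k(\nu_h+3)}B\le\frac{\nu_h}k-1.$$
For the filler, (4) gives $|S_i-S_i'|\le2kn/B+\eta n\le n/(2k)$, and every site has at least $n/(2k)$ filler points. □

**Lemma 4.2.** *If the formula is unsatisfiable, every partition into at most $K$ clusters satisfying (2) has a cluster of at least $\delta n/4$ points.*

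*Proof.* Add empty clusters to obtain $O_1,\dots,O_K$, and put $y_i=|O_i|/n$. Suppose that every $y_i<\delta/4$.

Apply Theorem 3.1 to the map $z(v)=B^vy\bmod1$. It gives $c\in T$ with $\|z(c)\|\le\eta/2$. Dirichlet's theorem gives $q\in[Q]$ with $\|qB^{p+1}y\|\le\eta/2$. For the active color $h=(c,q)$, we can therefore write
$$\nu_hy_i=r_i+\xi_i,\qquad r_i\in\mathbb Z,\quad|\xi_i|\le\eta.$$
The sum $\sum_i\xi_i=\nu_h-\sum_ir_i$ is an integer of absolute value at most $K\eta<1$. Hence $\sum_ir_i=\nu_h$.

By (2), (4) and $2\eta\le\delta/4$,
$$|O_i^h|\le(\nu_h+3)y_i+\alpha_h+\lambda<r_i+2\eta+\frac{3\delta}4+\lambda\le r_i+1.$$
Thus $|O_i^h|\le r_i$ for every $i$. The clusters hold at most $\nu_h$ of the $\nu_h+1$ points of color $h$, a contradiction. □

*Proof of Theorem 1.1.* Combine Lemmas 4.1 and 4.2. A cluster with at least $\delta n/4$ points meets at least $\delta k/4$ sites, so its radius is at least $\delta k/8-1/2$. □

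### 4.3 The Lower Bound in the MPC Model

A reduction cannot simulate unbounded machines. We arrange for each machine to have at most two possible inputs, and we build the resulting messages into a circuit.

*Proof of Theorem 1.2.* Use $l=m$ machines. Give each switch block its own machine, and give all remaining points to the last machine. For formulas of size $N$, the parameters $n,m,\alpha,\beta$ are fixed. Once the coins are fixed too, each machine has at most two possible messages.

A circuit containing these messages can compute $T$, select the appropriate messages, and simulate the coordinator. Let it accept exactly when all reported cluster sizes are below $\delta n/4$.

If the formula is satisfiable, a successful run has cost at most $\rho$ by Lemma 4.1. Each cluster then meets at most $2\rho+1<\delta k/4$ sites, so the circuit accepts. If the formula is unsatisfiable, a successful run is rejected by Lemma 4.2.

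Take the majority of polynomially many independent copies. By a union bound, one choice of all coins is correct for every formula of size $N$, as in [1]. The circuit size is polynomial in $N$ and in the coordinator's time.

Recall that $m=l=\mathrm{poly}(N)$ and $\log n=N^{1+o(1)}$. A summary-efficient algorithm therefore gives polynomial-size circuits for 3SAT. The second time bound gives circuits of size $2^{O(N^{1-\gamma/2})}$, contrary to non-uniform ETH. □

## 5 A MATCHING DISTRIBUTED ALGORITHM

Once the centers and cluster sizes are fixed, the cheapest assignment satisfying (1) can be found by flow computations. For a candidate radius, route each colored location to the nodes (center, color) within that radius. Route each such node to its center, with the integer bounds implied by (1), and give each center its size as demand. This takes polynomial time with binary weights.

The task is thus to guess the sizes. We merge optimal clusters into groups and let neighboring groups exchange part of a cluster. This makes a range of sizes available. We then show that a fraction of this range, depending only on $k$, admits violation $\lambda$.

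### 5.1 Grouping the Optimal Clusters

Fix a weighted instance with optimum $\tau$. Let its nonempty optimal clusters $O_1,O_2,\dots$ have centers $s_1,s_2,\dots$ and sizes $n_1\ge n_2\ge\cdots$. Let $n^0_a$ count the points for which $s_a$ is the first center within distance $\tau$. These estimates can be computed from $\tau$ and the ordered centers. For a set $J$ of indices, write $n(J)$ and $n^0(J)$ for the corresponding sums.

**Lemma 5.1.** *There is a rooted forest on the optimal clusters in which every node has at most two children and adjacent centers are within $4\tau$. The set $J_a$ of descendants of $a$, including $a$, satisfies $|n(J_a)-n^0(J_a)|\le kn_a$. At a root, this difference is zero.*

*Proof.* Join $a$ and $b$ when $d(s_a,s_b)\le2\tau$, with edge weight $\min(n_a,n_b)$. Let $w(J)$ be the largest weight of an edge leaving $J$, or zero if there is none.

If a point of $O_b$ is counted in $n^0_a$ with $a\ne b$, then $a<b$, and $ab$ is an edge of weight $n_b$. So only clusters of size at most $w(J)$ contribute to $n(J)-n^0(J)$. This gives $|n(J)-n^0(J)|\le k\,w(J)$.

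Root a maximum-weight spanning forest. At a root, $w(J_a)=0$. Elsewhere, the edge above $a$ is a heaviest edge leaving $J_a$, so $w(J_a)\le n_a$.

For each node, list its original children $a_1,a_2,\dots$ by nonincreasing size, and make $a_{i+1}$ a child of $a_i$. Now every node has at most two children, and adjacent centers are within $4\tau$. The new descendant set of $a_i$ is the union of the old sets of $a_i,a_{i+1},\dots$. Its $w$-value is still at most $n_{a_i}$. □

**Lemma 5.2.** *For every integer $L\ge1$, each tree of this forest can be cut into at most $\max(1,2k/L)$ connected pieces. Each piece has fewer than $2L$ nodes and at most two child pieces.*

*Proof.* Repeatedly mark a deepest node with at least $L$ remaining descendants, and remove those descendants. Each removed set has between $L$ and $2L-1$ nodes, so there are at most $k/L$ marks. Fewer than $L$ nodes remain.

Close the marked set under lowest common ancestors, and mark the root. If there was a mark before, this at most doubles their number. Cut above every marked node. By the closure, the subtree of each child of a marked node has at most one topmost mark. So each piece has at most two child pieces. □

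### 5.2 Rounding with Error Below One

Consider a rooted tree of $\kappa$ pieces, with maximum degree at most 3. Let $A_j\in\mathbb Z^m$ be the color-count vector of piece $j$. For a non-root piece, let $Z_j\le A_j$ be the color-count vector of its top cluster, and call the edge to its parent *edge $j$*.

Given integers $t_j\in\{0,\dots,|Z_j|-1\}$, transfer the vector $f_j=t_jZ_j/|Z_j|$ along edge $j$. Put $f_j=0$ at the root. Piece $j$ then holds
$$x_j=A_j-f_j+\sum_{i\text{ child of }j}f_i. \tag{5}$$
This vector is exactly fair, since it is a nonnegative combination of optimal clusters. Its total $|x_j|$ is an integer.

Call $t$ *good* if there are integer transfers $0\le F_j\le Z_j$ whose resulting vectors $X_j$ in (5) satisfy $|X_j|=|x_j|$ and $\|X_j-x_j\|_\infty\le1-\delta$. Such vectors describe clusters with violation $\lambda$.

**Lemma 5.3.** *There is an absolute constant $c_0>0$ such that, if $\kappa\delta\le10^{-7}$, at least a $c_0^\kappa$ fraction of all $t$ are good.*

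*Proof.* We first select suitable $t$, and then round in three steps.

*Selecting $t$.* Call a color $h$ with $Z_{jh}>0$ *fine* on edge $j$ if the reduced denominator of $Z_{jh}/|Z_j|$ is at least 1000. Every other color present in $Z_j$ has share above $1/1000$, so there are at most 999 of them.

If an edge has no fine color, restrict $t_j$ to multiples of the least common multiple of its denominators. This keeps at least a $1/1000!$ fraction of the choices and makes $f_j$ integral. Fix any such choices, and choose the remaining $t_j$ independently and uniformly.

Call a fine color $h$ *roomy* on edge $j$ if $f_{jh}$ and the $h$-entries of $x$ at both endpoints are all at distance at least $10^{-3}$ from the integers. Conditional on the other transfers, each of these three numbers is uniform modulo 1 on an evenly spaced grid of at least 1000 points. Hence $h$ fails to be roomy with probability at most $0.009$.

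Call an edge *bad* if more than half of its fine colors are not roomy. By Markov's inequality, this has probability at most $0.018$. The event depends only on the transfers on that edge and on adjacent edges. It is therefore mutually independent of all the other such events except at most 12.

We have $0.018<\frac1{13}(\frac{12}{13})^{12}$. By the Lovász Local Lemma [13], no edge is bad with probability at least $(12/13)^\kappa$. We show that every such $t$ is good, which proves the lemma with $c_0=1/1000!$.

*Step 1: fixing nearly integral entries.* Call $x_{jh}$ *critical* if its distance from the integers is less than $\delta$. For one color $h$, equation (5) describes a flow. Node $j$ has supply $A_{jh}$, sends $f_{jh}$ to its parent, and sends $x_{jh}$ to a sink.

By flow integrality, this flow is the mean of a random integral rounding. A critical entry is rounded away from its nearest integer with probability less than $\delta$. Condition on this happening to no critical entry. The excluded event has probability at most $\kappa\delta$.

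Replace the flow of each color by its conditional mean. Every arc value changes by at most $\kappa\delta\le10^{-7}$ and stays between its original floor and ceiling. Every critical entry now equals its nearest integer.

*Step 2: restoring the sizes.* Transfers on edges without fine colors have not changed. Consider an edge $j$ with $\mu\ge1$ fine colors. It carries at most $\mu+999\le1000\mu$ colors, so its total differs from $t_j$ by at most $10^{-4}\mu$.

Restore this total by changing the transfers of its roomy colors equally, and update $x$ by (5). There are at least $\mu/2$ roomy colors, so each change is at most $2\cdot10^{-4}$.

An entry of $x$ is affected by at most three edges. Every value changed in this step has thus moved by at most $10^{-7}+6\cdot10^{-4}<10^{-3}$ in total. By roominess, it is not critical, and it remains between its original floor and ceiling. All totals $|x_j|$ have their original integer values again.

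*Step 3: rounding.* Combine the $m$ flows into one network. For each $j$, direct the arcs carrying $x_{j1},\dots,x_{jm}$ into a common sink with demand $|x_j|$. Take an integral rounding $(F,X)$ of this flow.

Then $|X_j|=|x_j|$ and $0\le F_j\le Z_j$. Compared with its original value, a critical entry has error less than $\delta\le1-\delta$. Every other entry is its original floor or ceiling, and so has error at most $1-\delta$. □

### 5.3 Obtaining the Cluster Sizes

**Algorithm 1: Sample-Sizes**

**Input:** A weighted GFkC instance and $\lambda\in[0,1]$

**Output:** A solution with violation $\lambda$

1. Start with the solution that has a single cluster.
2. Enumerate $\tau$ among the pairwise distances and zero, and an ordered list of at most $k$ centers. Enumerate also a rooted forest on these centers, a division into pieces, and a power of two $W_j<2n$ for each non-root piece.
3. For each choice, repeat the following $\lceil2(8k/c_0)^k\rceil$ times.
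   - For each piece $j$ with top node $a$, set $\sigma_j=n^0(J_a)$ if $j$ is a root. Otherwise, draw $\sigma_j$ uniformly from the integers within $(k+1)W_j$ of $n^0(J_a)$.
   - Give piece $j$ the center $s_a$ and the size $\sigma_j-\sum_{i\text{ child of }j}\sigma_i$.
   - Find the cheapest assignment with these sizes that satisfies (1), if one exists.
4. Return the cheapest solution found.

**Lemma 5.4.** *For fixed $k$, Sample-Sizes runs in polynomial time. With probability at least $2/3$, its cost is $O((1+\delta k)\tau)$.*

*Proof.* There are $O(\log n)$ choices for each $W_j$, so the enumeration has polynomial size for fixed $k$.

Put $L=\lfloor2\cdot10^7\delta k\rfloor+1$. Consider the choice given by the optimal solution and Lemmas 5.1 and 5.2, with $n_a\le W_j<2n_a$ for the top node $a$ of piece $j$. A tree with one piece is already exactly fair. Every other tree has $\kappa\delta\le2k\delta/L\le10^{-7}$. By Lemma 5.3, at least a $c_0^k$ fraction of the transfer vectors for the whole forest are good.

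A good $t$ gives a solution with violation $\lambda$. Each point is assigned to a center at most $2L-1$ forest edges from its optimal center. The cost is therefore at most $\tau+4\tau(2L-1)\le8L\tau$.

In this solution, a non-root piece $j$ and its descendants hold $n(J_a)-t_j$ points in total. By Lemma 5.1, this number lies in the sampling range of $\sigma_j$, and the totals used at the roots are correct. The range contains at most $8kn_a$ integers, while $t_j$ has $n_a$ possible values.

One trial thus finds the sizes of a good $t$ with probability at least $(c_0/(8k))^k$. All trials fail with probability at most $e^{-2}<1/3$. □

*Proof of Theorem 1.3.* Use the first round of [18] with $\epsilon=1$. By [18, Lemma 3.3], which builds on [9], each machine selects $O(k4^D)$ of its points as proxies, and every point is within OPT of a proxy on its machine. The machine sends each proxy with the number of points of each color that it represents.

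Moving the points and the optimal centers to their proxies shows that this weighted instance has optimum at most $3\,\mathrm{OPT}$. The coordinator runs Sample-Sizes on it. As in [18], the weighted assignment specifies how many points of each color and proxy go to each center. Passing to the original points preserves all counts and adds at most OPT to the cost. Lemma 5.4 completes the proof. □

## 6 CONCLUSIONS

For summary-efficient 2-round algorithms, violation $\lambda\in[0,1]$ costs a ratio of $\Theta(1+(1-\lambda)k)$, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. In this setting, the violation 1 of Wu *et al.* cannot be replaced by a smaller constant, even if any constant ratio is accepted.

Our algorithm has large constants, and the exponent of its running time depends on $k$. We do not know whether violation $1-\Omega(1/k)$ can be combined with ratio $3+\epsilon$, or with time polynomial in $k$. We also leave open whether time polynomial in $n$ allows a constant ratio with violation 0.99 when $k$ is unbounded.
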